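\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{alg}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}

\title{Contextual Dynamic Pricing: Short Proofs of Optimality\\ with and without Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of pricing for $T$ consumers whose demand follows a generalized linear model (GLM) with $d$-dimensional contexts. The main theorem of Zhao, Jiang and Yu (2024) states that the minimax regret is of order $\sqrt{dT}$, up to logarithmic factors. We give a short, self-contained proof under no additional assumption. The upper bound comes from randomizing between two prices, and needs no discretization, confidence bound, design matrix or curvature of the revenue. The lower bound comes from expanding a square.

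The same computation gives their lower bound $d\sqrt T/\epsilon$ under $\epsilon$-local differential privacy (LDP), and a one-step recursion gives a matching upper bound with no logarithmic factor. This last bound, like theirs, uses a nonzero second derivative at the optimal price. The condition follows from their hypotheses for Gaussian, logistic and Poisson demand. For a general GLM, we show by example that their explore-then-commit theorems fail without it.
\end{abstract}

{\small\noindent\textbf{Keywords}: Online learning, Inverse gap weighting, Explore-then-commit, Local differential privacy, Minimax regret.}

\section{Introduction}

A seller who does not know how demand responds to price has to find out by experiment, and every experiment gives up some revenue. When prices are tailored to features of the consumer, a basic question is how this loss grows with the number of features.

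In this work, consumer $t\in\{1,\dots,T\}$ has a context $z_t\in\mathbb R^d$ and is offered a price $p_t$. The demand follows a GLM with index $z_t^\top\alpha^*-(z_t^\top\beta^*)p_t$. Zhao, Jiang and Yu (2024), hereafter ZJY, show that the optimal regret is of order $\sqrt{dT}$, up to logarithmic factors. Their general upper bound discretizes the prices and runs a multi-stage elimination algorithm, supCB, which is designed to keep its samples conditionally independent. Their lower bound passes through an auxiliary classification problem.

To see why less is needed, fix a context. However large $d$ is, the error of an estimated index is an \emph{affine function of the price}. Its values at two prices therefore control it everywhere. Offering one of two well-chosen prices costs $O(\nu)$, plus $O(1/\nu)$ times the squared prediction error, where $\nu>0$ is ours to choose. Squared prediction errors sum to $O(d\log T)$, and balancing $\nu T$ against $d\log(T)/\nu$ gives the rate.

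ZJY also treat consumers who release only $\epsilon$-LDP messages, and obtain the rate $d\sqrt T/\epsilon$, up to logarithmic factors. The extra factor has a simple source. Changing the demand of a $1/d$ fraction of consumers moves the law of a raw observation by an amount proportional to $1/d$, both in Kullback--Leibler (KL) divergence and in total variation. The KL divergence between private messages is governed by the \emph{square} of the latter.

\subsection{Our contributions}

First, we reprove the main theorem of ZJY in full. Theorems~\ref{thm:upper} and~\ref{thm:lower}(i) give
\[
\sqrt{dT}/24\ \le\ \inf_{\text{policies}}\ \sup_{\text{models}}\ \E R_T\ \le\ C\sqrt{dT\log T},
\]
together with a high-probability upper bound. The hypotheses are weaker than those for supCB, and the upper bound is smaller by a factor $\log T$. It follows from two short lemmas, whose tools are the inequalities of Jensen and Markov. The pricing rule is an explicit two-point version of the reweighted design of Zhu et al.\ (2022).

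Second, we simplify the private upper bound (Theorem~\ref{thm:private}). A bounded estimating equation removes gradient truncation and its bias. One induction on an exponential moment replaces the uniform martingale inequality. The bound holds for every $T$ and loses no logarithm. This result and the explore-then-commit (ETC) bound in Theorem~\ref{thm:etc} use a second-order condition that ZJY deduce from uniqueness of the optimal price. That deduction is valid for the standard GLMs but not for all, and we give a counterexample to their two ETC theorems as stated (Proposition~\ref{pro:curv}). We therefore make the condition explicit, and we claim no private upper bound without it.

Third, we prove both lower bounds at once (Theorem~\ref{thm:lower}). No classifier, concentration event, added Laplace noise or chain inequality for the Hellinger distance is needed.

\textbf{Literature Review}: We draw on work in dynamic pricing, contextual bandits and private learning. Section~\ref{sec:lit} of the supplement discusses each, and identifies the ideas that we borrow.

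Section~\ref{sec:upper} treats the upper bound without privacy, Section~\ref{sec:ldp} the upper bound under LDP, and Section~\ref{sec:lower} the lower bounds. All proofs are in the supplement, which follows the conclusion.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_M^2=v^\top Mv$, and $\Pi_S$ for the projection onto a closed convex set $S$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the price interval, the demand family and the constants in the assumptions in force, and never on $d,T,\epsilon,\delta$ or the eigenvalue $\lambda_z$ defined below. Ties between prices are broken in favor of the smallest.

\section{A short proof of the upper bound on the regret}\label{sec:upper}

\subsection{Problem setup}

\textbf{Model setup}: In period $t$, the seller sees $z_t$, chooses $p_t\in[l,u]$, where $0\le l<u$, and observes a demand $y_t$. Put $x_t=(z_t^\top,-p_tz_t^\top)^\top$ and write parameters as $\theta=(\alpha,\beta)\in\mathbb R^{2d}$. Given $x_t$ and the past, $y_t$ has density $f(\cdot\mid x_t^\top\theta^*)$, where
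\[
f(y\mid\eta)=\exp[\{y\eta-\psi(\eta)\}/\phi],\qquad \eta\in\mathbb R,
\]
is a known exponential family with respect to a fixed base measure, and $\phi>0$.

\begin{ass}\label{ass:model}
(a) The contexts are i.i.d.\ in a subset $\mathcal Z$ of the unit ball, and $\Sigma_z=\E z_1z_1^\top$ has smallest eigenvalue $\lambda_z>0$. (b) For a constant $B$, we have $|z^\top\alpha^*|,|z^\top\beta^*|\le B$ on $\mathcal Z$. (c) $\psi\in C^3(\mathbb R)$ and $\psi''>0$.
\end{ass}

This is Assumption 2.1 of ZJY without its sub-Gaussian condition.

\medskip\noindent\textbf{Pricing policies and performance metric}: A policy draws $p_t$ from a distribution determined by $z_t$ and the past. The revenue, the loss and the regret are
\[
r(p,z,\theta)=p\,\psi'(z^\top\alpha-p\,z^\top\beta),\qquad
\ell(p,z)=\max_{p'\in[l,u]}r(p',z,\theta^*)-r(p,z,\theta^*),\qquad
R_T=\sum_{t=1}^T\ell(p_t,z_t).
\]
Note that $0\le\ell\le C$. We write $\E_t$ for expectation given $z_t$ and the past.

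\subsection{The two-price algorithm}

Let $\hat r$ be a continuous estimate of the revenue curve on $[l,u]$, and let $\nu>0$. The \emph{two-price rule} computes
\[
\hat p=\arg\max_p\hat r(p),\qquad G(p)=\nu+\hat r(\hat p)-\hat r(p),\qquad
\tilde p=\arg\max_p\frac{(p-\hat p)^2}{G(p)}.
\]
It offers $\tilde p$ with probability $\nu/\{2G(\tilde p)\}\le1/2$, and $\hat p$ otherwise. Thus $\tilde p$ is the experiment that buys the most price variation per unit of estimated cost.

\begin{lem}[Pricing]\label{lem:price}
Suppose $|r-\hat r|\le|e|$ on $[l,u]$, where $e$ is affine. The price $P$ offered by the two-price rule satisfies
\[
\sup_p r(p)-\E\, r(P)\le3\nu+9\,\E\, e(P)^2/\nu .
\]
\end{lem}

We feed the rule with a posterior mean, computed from the square root of the likelihood.

\begin{alg}[Two-price algorithm]\label{alg:two}
Let $\Theta_0\subset\mathbb R^{2d}$ be the ball of radius $\rho=1+B\sqrt{2T}$ about the origin. In period $t$:
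\begin{itemize}
\item[a.] (Restriction) Set $\Theta_t=\{\theta\in\Theta_{t-1}:|z_t^\top\alpha|,|z_t^\top\beta|\le B+1\}$.
\item[b.] (Estimation) Let $\theta_t$ be the mean of the distribution $\pi_t$ on $\Theta_t$ whose density is proportional to $\prod_{s<t}f(y_s\mid x_s^\top\theta)^{1/2}$.
\item[c.] (Pricing) Draw $p_t$ by the two-price rule with $\hat r=r(\cdot,z_t,\theta_t)$.
\end{itemize}
\end{alg}

\begin{lem}[Prediction]\label{lem:predict}
Suppose Assumption~\ref{ass:model} holds and $T\ge2\vee\lambda_z^{-1}$. For any $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sum_{t=1}^T\E_t\{x_t^\top(\theta_t-\theta^*)\}^2\le C\{d\log T+\log(1/\delta)\}.
\]
\end{lem}

\begin{thm}\label{thm:upper}
Suppose Assumption~\ref{ass:model} holds and $T\ge2\vee\lambda_z^{-1}$. For $\delta\in(0,1)$, set $D=d\log T+\log(1/\delta)$ and $\nu=\sqrt{D/T}$. With probability at least $1-2\delta$, Algorithm~\ref{alg:two} has regret $R_T\le C\sqrt{DT}$. In particular, $\delta=1/T$ gives $\E R_T\le C\sqrt{dT\log T}$.
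\end{thm}

For comparison, ZJY bound the expected regret of supCB by $C\sqrt{dT}\log^{3/2}T$, on horizons of order at least $d^3/\lambda_z^2$. They state the bound $C\sqrt{dT\log T}$ for ETC under a further uniqueness assumption. Theorem~\ref{thm:upper} gives the better bound under the weaker hypothesis.

The distribution of the contexts enters the proof only through $\|\theta^*\|\le\rho-1$. Under this inequality, the theorem also holds for adversarial contexts in $\mathcal Z$. We make no claim of computational savings, since step b integrates a log-concave density in every period.

\subsection{The ETC algorithm}

This subsection is not needed for the main theorem. It prepares for Section~\ref{sec:ldp} and recovers ZJY's guarantee for their own ETC policy.

ETC draws $p_1,\dots,p_\tau$ uniformly from $[l,u]$, computes an estimate $\hat\theta$, and thereafter offers the greedy price $p^*(z,\hat\theta)=\arg\max_p r(p,z,\hat\theta)$. During exploration, $\Sigma=\E x_tx_t^\top$ is the Kronecker product of a fixed positive definite $2\times2$ matrix with $\Sigma_z$. Hence
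\begin{equation}\label{eq:sigma}
c\,I_2\otimes\Sigma_z\preceq\Sigma\preceq C\,I_2\otimes\Sigma_z .
\end{equation}

\begin{ass}\label{ass:curv}
For a constant $\mu>0$, we have $\ell(p,z)\ge\mu\{p-p^*(z,\theta^*)\}^2$ on $[l,u]\times\mathcal Z$.
\end{ass}

\begin{lem}[Commitment]\label{lem:greedy}
Under Assumptions~\ref{ass:model} and~\ref{ass:curv}, every $\theta$ satisfies $\E\,\ell(p^*(z_1,\theta),z_1)\le C\|\theta-\theta^*\|_\Sigma^2$.
\end{lem}

\begin{thm}\label{thm:etc}
Suppose Assumptions~\ref{ass:model} and~\ref{ass:curv} hold. Let $\delta\in(0,1/3)$, $D=d+\log(1/\delta)$ and $\tau\ge C_0D/\lambda_z$, for a large enough constant $C_0$. With probability at least $1-3\delta$, ETC with the maximum likelihood estimator has $R_T\le C(\tau+TD/\tau)$.
\end{thm}

With $\tau=\lceil\sqrt{dT\log(1/\delta)}\,\rceil$, this is the bound $C\sqrt{dT\log(1/\delta)}$ in Theorem 2.2 of ZJY. Their condition on $T$ implies ours on $\tau$.

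In place of Assumption~\ref{ass:curv}, ZJY assume the following.
\begin{itemize}
\item[(U)] For all $\theta$ within a fixed distance of $\theta^*$ and all $z$ in the closure $\bar{\mathcal Z}$, the function $r(\cdot,z,\theta)$ has exactly one maximizer, and it lies in $(l,u)$.
\end{itemize}
Their proof that the optimal price is Lipschitz in $\theta$ asserts that $\partial_p^2r<0$ at such a maximizer. The next result shows that this assertion gives Assumption~\ref{ass:curv}, and that it is in general a separate hypothesis.

\begin{pro}\label{pro:curv}
(i) Suppose Assumption~\ref{ass:model} and (U) hold. If $\partial_p^2r(\cdot,z,\theta^*)\ne0$ at the optimal price for each $z\in\bar{\mathcal Z}$, then Assumption~\ref{ass:curv} holds. This is automatic when $2(\psi'')^2>\psi'\psi'''$, as for Gaussian, logistic and Poisson demand.

(ii) There is a class of models with $d=1$ and bounded demand, satisfying (U) and Assumptions~\ref{ass:model} and~\ref{ass:ldp} with common constants, with the following property. Any policy that commits to one price after $\tau$ periods has $R_T\ge c(T-\tau)\tau^{-2/3}$ with probability at least $1/4$ on some model in the class.
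\end{pro}

For the exploration lengths in Theorems 2.2 and 3.2 of ZJY, the regret in (ii) is $T^{2/3}$ up to logarithmic factors. Those two theorems must therefore be read with the second-order condition.

\section{Contextual dynamic pricing under LDP constraints}\label{sec:ldp}

We use the privacy model of ZJY, with $\epsilon\in(0,1]$. The seller keeps only messages $w_1,w_2,\dots$. The price $p_t$ is drawn given $(z_t,w_{<t})$. With $s_t=(z_t,p_t,y_t)$, the message $w_t$ is then drawn from a kernel $Q_t(\cdot\mid s_t,w_{<t})$. The policy is \emph{$\epsilon$-LDP} if
\[
Q_t(S\mid s,w_{<t})\le e^\epsilon Q_t(S\mid s',w_{<t})\quad\text{for all }t,\ s,\ s',\ w_{<t}\text{ and measurable }S.
\]
The following is their Assumption 3.1. Passing to the convex hull, we may take $\Theta$ convex.

\begin{ass}\label{ass:ldp}
(a) A known compact set $\Theta$ contains $\theta^*$ and lies within a constant distance of it. (b) All eigenvalues of $\Sigma_z$ lie in $[c_1/d,c_2/d]$, for constants $c_1,c_2>0$.
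\end{ass}

\subsection{The private ETC algorithm}

The likelihood gradient can be unbounded, so we match a bounded moment instead. Let $m(\eta)$ be the mean of $\tanh y$ under $f(\cdot\mid\eta)$. Let $\gamma=c_0\epsilon d^{-3/2}$, for a small enough constant $c_0$.

\begin{alg}[Private ETC]\label{alg:private}
Choose any $\theta_0\in\Theta$. In period $t\le\tau$:
\begin{itemize}
\item[a.] (Experiment) Draw $p_t$ uniformly from $[l,u]$. The consumer forms
\[
g_t=\frac{\tanh y_t-m(x_t^\top\theta_{t-1})}{2(1+u)}\,x_t,\qquad\text{so that }\|g_t\|\le1.
\]
\item[b.] (Privatization) The consumer releases a unit vector $w_t\in\mathbb R^{2d}$, whose density with respect to the uniform distribution on the sphere is $w\mapsto1+(\epsilon/3)\|g_t\|\operatorname{sign}(w^\top g_t)$.
\item[c.] (Update) Set $\theta_t=\Pi_\Theta\{\theta_{t-1}+w_t/(\gamma t)\}$.
\end{itemize}
In period $t>\tau$, offer $p^*(z_t,\theta_\tau)$ and release nothing.
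\end{alg}

Step b is the mechanism of Duchi et al.\ (2018), up to constants. It is $\epsilon$-LDP because $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon\le e^\epsilon$.

\subsection{Regret upper bound of private ETC}

\begin{lem}\label{lem:sgd}
Under Assumptions~\ref{ass:model} and~\ref{ass:ldp}, $\E\exp(t\gamma^2\|\theta_t-\theta^*\|^2/4)\le\sqrt e$ for all $t\le\tau$.
\end{lem}

\begin{thm}\label{thm:private}
Suppose Assumptions~\ref{ass:model}, \ref{ass:curv} and~\ref{ass:ldp} hold. For any $T\ge1$ and $\delta\in(0,1/2]$, set $\tau=T\wedge\lceil d\sqrt{T\log(2/\delta)}/\epsilon\rceil$. Algorithm~\ref{alg:private} satisfies
\[
R_T\le Cd\sqrt{T\log(2/\delta)}/\epsilon
\]
with probability at least $1-2\delta$, and also in expectation. In particular, $\delta=1/2$ gives $\E R_T\le Cd\sqrt T/\epsilon$.
\end{thm}

Theorem 3.2 of ZJY has a further factor $\sqrt{\log T}$ in probability and $\log T$ in expectation. It also requires $T$ to be of order at least $d^4/\epsilon^2$.

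\section{Minimax lower bounds on the regret}\label{sec:lower}

We use a symmetric version of ZJY's instances. Let $[l,u]=[1/2,2]$, and let $z_t$ be the $i_t$th standard basis vector, with $i_t$ uniform on $\{1,\dots,d\}$. For $0<h\le1/2$ and $v\in\{-h,h\}^d$, model $v$ has Gaussian demand with $\alpha_i^*=2+v_i$ and $\beta_i^*=1+v_i$. In terms of the discount $q_t=1-p_t$,
\begin{equation}\label{eq:hard}
y_t\sim N\big(1+(1+v_{i_t})q_t,\ 1\big).
\end{equation}

\begin{thm}\label{thm:lower}
The models \eqref{eq:hard} satisfy (U) and Assumptions~\ref{ass:model} and~\ref{ass:curv} with absolute constants. For a suitable $h$, depending only on $d,T$ and, in (ii), on $\epsilon$, the following hold.
\begin{itemize}
\item[(i)] If $T\ge d$, every policy has $\max_v\E_vR_T\ge\sqrt{dT}/24$.
\item[(ii)] If $T\ge d^2/\epsilon^2$, every $\epsilon$-LDP policy has $\max_v\E_vR_T\ge d\sqrt T/(24\epsilon)$. If $T\ge d^4/\epsilon^2$, the models also satisfy Assumption~\ref{ass:ldp} with a common $\Theta$ and absolute constants.
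\end{itemize}
\end{thm}

This contains Theorems 4.1 and 4.2 of ZJY, which require $T\ge4d^2\log T$ and $T\gtrsim d^4\epsilon^{-2}\log T$, respectively.

\medskip\noindent\textbf{Sketch of proof.} The loss in period $t$ is at least $h^2/6+q_t^2/2-v_{i_t}q_t$. A policy thus pays for its squared discounts and gains from their correlation with $v$. Correlation requires information about $v$, and information is itself bounded by the squared discounts. For small $h$ the gain cannot exceed the payment, and $Th^2/6$ remains.

\section{Conclusion}

The rate $\sqrt{dT}$ rests on two elementary facts: an affine error is determined by two prices, and information about the slope of demand costs a proportional amount of revenue. Under LDP and Assumptions~\ref{ass:model}, \ref{ass:curv} and~\ref{ass:ldp}, the minimax regret is of exact order $d\sqrt T/\epsilon$ once $T\ge d^4/\epsilon^2$. We have not revisited ZJY's extensions to unknown horizons, mixed privacy or approximate privacy. It would be interesting to find an equally simple private policy that needs no curvature.

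\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\begin{center}{\Large Supplementary Material}\end{center}

Section~\ref{sec:lit} reviews earlier work. The main theorem is proved in Sections~\ref{sec:pf-upper} and~\ref{sec:pf-lower}, which do not depend on the other sections of the supplement.

\section{Literature review}\label{sec:lit}

\subsection{Dynamic pricing with demand learning}

Broder and Rusmevichientong (2012) obtain a $\sqrt T$ lower bound from demand curves that cross at an uninformative price, as the curves \eqref{eq:hard} do at $p=1$. Keskin and Zeevi (2014) bound information by regret through the van Trees inequality. Our lower bound is a discrete argument in the same spirit, with the coordinate flips of Assouad's method.

Xu and Wang (2024) give a compact proof of the bound $O(\sqrt{dT\log T})$ for binary demand with a log-concave link. They perturb the greedy price and invoke the guarantee of the online Newton step. The argument needs a Lipschitz optimal price, and so does not cover Assumption~\ref{ass:model}. Their $\sqrt{dT}$ lower bound adds up $d$ known one-dimensional bounds and does not treat privacy. Chai et al.\ (2024) obtain dimension-free regret for linear demand under further assumptions. Jiang and Zhao (2026) extend the ETC and classification arguments of ZJY to changing demand.

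\subsection{Contextual multi-armed bandit}

Choosing an action with probability inversely proportional to its estimated gap goes back to Abe and Long (1999). Foster and Rakhlin (2020) use it to reduce contextual bandits to online regression, and the split into Lemmas~\ref{lem:price} and~\ref{lem:predict} follows their scheme. Zhu et al.\ (2022) handle linearly structured actions by an optimal design on gap-reweighted features. This is the closest antecedent of Lemma~\ref{lem:price}. We observe that pricing has this structure in dimension two, where two explicit points suffice. The square-root likelihood and its analysis by the Hellinger affinity appear in Walker and Hjort (2001); see also Zhang (2006).

\subsection{Differential privacy for online learning}

Private stochastic gradient descent and the bound of private KL divergence by squared total variation are developed by Duchi et al.\ (2018). ZJY combine the former with ETC and adapt the analysis of Rakhlin et al.\ (2012). Exponential-moment analyses of stochastic gradient descent appear in Harvey et al.\ (2019) and Liu et al.\ (2023). Bounded, conditionally unbiased estimating equations are standard in robust statistics (K\"unsch et al., 1989).

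For the private lower bound, ZJY adapt the information contraction bounds of Acharya et al.\ (2023). They report that the tools of Duchi et al.\ (2018) gave them only $\sqrt{dT}/\epsilon$. Barnes et al.\ (2020) offer a route to private estimation bounds through Fisher information. Closest to us, Richard (2026) shows for tabular contextual bandits that the total variation bound gives the sharp dependence on the number of contexts, because the probability of a context is squared. We use the same observation, while tracking how the information depends on the price.

\section{Technical details in Section~\ref{sec:upper}}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:pf-upper}

\begin{proof}[Proof of Lemma~\ref{lem:price}]
Put $s=\{\E\, e(P)^2/\nu\}^{1/2}$, and note that $\tilde p\ne\hat p$ and $G\ge G(\hat p)=\nu$. Each $p\in\{\hat p,\tilde p\}$ is offered with probability at least $\nu/\{2G(p)\}$, so $|e(p)|\le s\sqrt{2G(p)}$ at these two prices. For arbitrary $p$, the choice of $\tilde p$ gives $|p-\hat p|/|\tilde p-\hat p|\le\sqrt{G(p)/G(\tilde p)}$. Since $e$ is affine,
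\[
|e(p)|\le|e(\hat p)|+\frac{|p-\hat p|}{|\tilde p-\hat p|}\big\{|e(\hat p)|+|e(\tilde p)|\big\}
\le3s\sqrt{2G(p)}\le G(p)+\tfrac92s^2 .
\]
Consequently,
\[
r(p)-r(P)\le G(P)-G(p)+|e(p)|+|e(P)|\le2G(P)+9s^2 .
\]
Take expectations and use $\E\, G(P)\le\nu+\nu/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:predict}]
Let $\mathcal E_t=\E_t\{x_t^\top(\theta_t-\theta^*)\}^2$ and
\[
Z_t=\frac1{\operatorname{vol}\Theta_0}\int_{\Theta_t}\prod_{s\le t}L_s(\theta)\,d\theta,
\qquad L_s(\theta)=\left\{\frac{f(y_s\mid x_s^\top\theta)}{f(y_s\mid x_s^\top\theta^*)}\right\}^{1/2}.
\]

\emph{Prediction errors make $Z_t$ decrease.} For $\theta\in\Theta_t$, the indices $\eta=x_t^\top\theta$ and $\eta^*=x_t^\top\theta^*$ lie in a fixed compact interval, on which $\psi''\ge c$. Given $x_t$ and the past, the mean of $L_t(\theta)$ is therefore
\[
\exp\left[-\frac1\phi\left\{\frac{\psi(\eta)+\psi(\eta^*)}2-\psi\Big(\frac{\eta+\eta^*}2\Big)\right\}\right]\le1-c(\eta-\eta^*)^2 .
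\]
Since $\Theta_t\subseteq\Theta_{t-1}$, we have $Z_t\le Z_{t-1}\int L_t\,d\pi_t$. As $\theta_t$ is the mean of $\pi_t$, Jensen's inequality gives
\[
\E_tZ_t\le Z_{t-1}(1-c\,\mathcal E_t)\le Z_{t-1}e^{-c\mathcal E_t}.
\]
Thus $\E\{Z_T\exp(c\sum_t\mathcal E_t)\}\le Z_0=1$. By Markov's inequality, with probability at least $1-\delta$,
\[
c\sum_t\mathcal E_t\le\log(1/Z_T)+\log(1/\delta).
\]

\emph{But $Z_T$ is never very small.} Assumption~\ref{ass:model} gives $\lambda_z\|\theta^*\|^2\le2B^2$, so $\|\theta^*\|\le\rho-1$. Hence the ball $U$ of radius $1/T$ about $\theta^*$ lies in $\Theta_T$. We have
\[
2\phi\log L_s(\theta)=y_sx_s^\top(\theta-\theta^*)-\{\psi(x_s^\top\theta)-\psi(x_s^\top\theta^*)\}.
\]
The first term averages to zero over $U$, and the term in braces is at most $C/T$ on $U$. Jensen's inequality gives $Z_T\ge e^{-C}\operatorname{vol}U/\operatorname{vol}\Theta_0=e^{-C}(\rho T)^{-2d}$. Hence $\log(1/Z_T)\le Cd\log T$.
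\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $\ell_t=\ell(p_t,z_t)\in[0,M]$, with $M$ a constant. By convexity, $\theta_t\in\Theta_t$. As $\psi'$ is Lipschitz on bounded sets, Lemma~\ref{lem:price} applies in period $t$ with $r=r(\cdot,z_t,\theta^*)$ and $e(p)=C(z_t^\top,-pz_t^\top)(\theta_t-\theta^*)$. By Lemma~\ref{lem:predict}, with probability at least $1-\delta$,
\[
\sum_t\E_t\ell_t\le3\nu T+CD/\nu\le C\sqrt{DT}.
\]
Since $e^x\le1+2x$ on $[0,1]$, the variable $\exp\{\sum_t(\ell_t-2\E_t\ell_t)/M\}$ has mean at most one. So, with probability at least $1-\delta$,
\begin{equation}\label{eq:conc}
\sum_t\ell_t\le2\sum_t\E_t\ell_t+M\log(1/\delta).
\end{equation}
If $D\le T$, then $\log(1/\delta)\le\sqrt{DT}$ and the claim follows. Otherwise $R_T\le MT\le M\sqrt{DT}$. For $\delta=1/T$, the exceptional event adds at most $2M$ to $\E R_T$.
\end{proof}

\subsection{Proofs for the ETC algorithm}

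\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
Fix $z$. Let $r$ and $\hat r$ be the revenue curves under $\theta^*$ and $\theta$, with maximizers $p^*$ and $\hat p$. Put $\Delta=|z^\top(\alpha-\alpha^*)|+|z^\top(\beta-\beta^*)|$. If $\Delta\le1$, then $|r'-\hat r'|\le C\Delta$ on $[l,u]$, because $\psi\in C^3$. Therefore
\[
\mu(\hat p-p^*)^2\le\ell(\hat p,z)\le(r-\hat r)(p^*)-(r-\hat r)(\hat p)\le C\Delta|\hat p-p^*|,
\]
which gives $\ell(\hat p,z)\le C\Delta^2$. If $\Delta>1$, this bound is trivial. Average over $z$ and use \eqref{eq:sigma}.
\end{proof}

Given the exploration data, the later losses are i.i.d. The argument for \eqref{eq:conc}, with their common mean in place of $\E_t\ell_t$, shows that ETC with any estimator satisfies
\begin{equation}\label{eq:etc}
R_T\le C\big\{\tau+T\|\hat\theta-\theta^*\|_\Sigma^2+\log(1/\delta)\big\}
\quad\text{with probability at least }1-\delta .
\end{equation}

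\begin{proof}[Proof of Theorem~\ref{thm:etc}]
We may assume $\tau<T$. Here, and only here, we use the matrix Chernoff bound (Tropp, 2012): a sum of $\tau$ i.i.d.\ positive semidefinite $n\times n$ matrices, each with mean $I$ and norm at most $R$, dominates $\tau I/2$ with probability at least $1-ne^{-\tau/(8R)}$. Apply it to $\Sigma^{-1/2}x_tx_t^\top\Sigma^{-1/2}$, with $R=C/\lambda_z$. It gives $V=\sum_{t\le\tau}x_tx_t^\top\succeq\tau\Sigma/2$ with probability at least $1-\delta$. Condition on such a design.

Let $\Lambda(v)$ be the log-likelihood ratio of $\theta^*+V^{-1/2}v$ to $\theta^*$, and let $S=\nabla\Lambda(0)$. Fix a constant $K\ge1$. If $C_0$ is large in terms of $K$, then $|x_t^\top V^{-1/2}v|\le1$ for all $t\le\tau$ and $\|v\|\le K\sqrt D$. On this ball, Taylor's theorem gives
\[
v^\top S-C\|v\|^2\le\Lambda(v)\le v^\top S-c\|v\|^2,
\]
with $c,C$ independent of $K$.

The sphere of radius $\sqrt D$ has a $\sqrt D/2$-net with at most $5^{2d}$ points. Since $\E e^{\Lambda(v)}=1$, with probability at least $1-\delta$ we have $\Lambda\le4D$ on the net. The left inequality then gives $\|S\|\le C\sqrt D$. For large $K$, the right inequality makes $\Lambda$ negative on the sphere of radius $K\sqrt D$. As $\Lambda$ is concave and $\Lambda(0)=0$, its maximizer lies inside this sphere. Hence $\|\hat\theta-\theta^*\|_\Sigma^2\le2K^2D/\tau$, and \eqref{eq:etc} completes the proof.
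\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:curv}]
(i) If no $\mu$ works, there are $z_n\in\mathcal Z$ and $p_n\ne p_n^*=p^*(z_n,\theta^*)$ with $\ell(p_n,z_n)/(p_n-p_n^*)^2\to0$. Pass to a subsequence with $z_n\to z\in\bar{\mathcal Z}$. By uniqueness, both $p_n$ and $p_n^*$ tend to $p^*(z,\theta^*)$. Taylor expansion at the interior maximizer $p_n^*$ forces $\partial_p^2r=0$ at the limit, a contradiction.

For the second claim, $b=z^\top\beta^*$ is nonzero, since otherwise $r$ is linear in $p$, contrary to (U). The first-order condition $\psi'=bp\psi''$ gives $\partial_p^2r=-b\{2(\psi'')^2-\psi'\psi'''\}/\psi''\ne0$.

(ii) Take $z_t=1$, $[l,u]=[1/2,2]$, $\phi=1$ and $\psi(\eta)=\log(1+28e^\eta+7e^{2\eta})$, which is a family on $\{0,1,2\}$. Put $H(\eta)=\eta+\psi'(\eta)/\psi''(\eta)$ and $x=e^\eta$. Direct differentiation gives
\[
H(\eta)=\eta+\frac{(2+x)(1+28x+7x^2)}{2(1+x+7x^2)},\qquad
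H'(\eta)=\frac{(x-1)^2(7x+2)(1+28x+7x^2)}{2(1+x+7x^2)^2}.
\]
So $H$ is strictly increasing, and $H(\eta)=6+O(|\eta|^3)$ near zero. With $\eta=\alpha-\beta p$, we have
\[
\partial_pr=\psi''(\eta)\{H(\eta)-\alpha\}.
\]
For $(\alpha,\beta)$ near $(6,6)$, the revenue is therefore unimodal, with its unique peak at $\{\alpha-H^{-1}(\alpha)\}/\beta$, which is near $1$. The stated assumptions hold uniformly on a small neighborhood of $(6,6)$.

Take $\beta=6$ and $\alpha=6\pm\zeta$, with $\zeta>0$ small. For $|p-1|\le c\zeta^{1/3}$ we have $|H(\eta)-6|\le\zeta/2$, so $\mp\partial_pr\ge c\zeta$ there. By unimodality, every $p\ge1$ loses at least $c\zeta^{4/3}$ in the plus model, and every $p\le1$ does so in the minus model.

The laws of the first $\tau$ observations under the two models have KL divergence at most $C\tau\zeta^2$. For $\zeta=c\tau^{-1/2}$, their total variation distance is at most $1/2$, by Pinsker's inequality. In one of the two models, the committed price is then on the wrong side of $1$ with probability at least $1/4$.
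\end{proof}

\section{Technical details in Section~\ref{sec:ldp}}

\begin{proof}[Proof of Lemma~\ref{lem:sgd}]
Put $\Delta_t=\gamma(\theta_t-\theta^*)$ and $Y_t=w_t^\top\Delta_{t-1}$.

\emph{Drift.} The derivative $m'(\eta)=\operatorname{Cov}_\eta(y,\tanh y)/\phi$ is continuous. It is positive because $\tanh$ is strictly increasing and $y$ is not constant. Hence $m'\ge c$ on a bounded interval containing all $x_t^\top\theta$ with $\theta\in\Theta$. Since $\tanh y_t$ has conditional mean $m(x_t^\top\theta^*)$, \eqref{eq:sigma} gives
\[
\E\{g_t^\top(\theta_{t-1}-\theta^*)\mid w_{<t}\}\le-c\|\theta_{t-1}-\theta^*\|_\Sigma^2\le-(c/d)\|\theta_{t-1}-\theta^*\|^2 .
\]
By rotational symmetry, $\E(w_t\mid g_t,w_{<t})=(\epsilon/3)\,\E|\xi|\,g_t$, where $\xi$ is one coordinate of a uniform unit vector in $\mathbb R^{2d}$. H\"older's inequality gives $\E|\xi|\ge(\E\xi^2)^{3/2}(\E\xi^4)^{-1/2}\ge(6d)^{-1/2}$. For small enough $c_0$, it follows that
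\[
\E(Y_t\mid w_{<t})\le-\|\Delta_{t-1}\|^2 .
\]

\emph{Recursion.} Projection does not increase the distance to $\theta^*$, and $\|w_t\|=1$. Therefore
\[
\frac t4\|\Delta_t\|^2\le\frac t4\|\Delta_{t-1}\|^2+\frac{Y_t}2+\frac1{4t}.
\]
Since $|Y_t|\le\|\Delta_{t-1}\|$, Hoeffding's lemma gives $\E(e^{Y_t/2}\mid w_{<t})\le\exp\{(-\frac12+\frac18)\|\Delta_{t-1}\|^2\}$. Let $M_t=\E\exp(t\|\Delta_t\|^2/4)$. Using $t-\frac32\le(t-1)(1-\frac1{2t})$ and Jensen's inequality,
\[
M_t\le e^{1/(4t)}\,\E\exp\Big(\frac{t-3/2}4\|\Delta_{t-1}\|^2\Big)\le e^{1/(4t)}M_{t-1}^{1-1/(2t)} .
\]
As $M_0=1$, induction gives $M_t\le e^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:private}]
Let $L=\log(2/\delta)$. It suffices to bound the regret by $C\tau$, which is trivial if $\tau=T$. Otherwise $\tau\ge d\sqrt{TL}/\epsilon$, so $L\le T$ and $L\le\tau$. By Lemma~\ref{lem:sgd}, we have $\|\theta_\tau-\theta^*\|^2\le4L/(\gamma^2\tau)$ with probability at least $1-\delta$ (Markov), and also in expectation (Jensen). Since $\Sigma\preceq(C/d)I$, in both senses
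\[
T\|\theta_\tau-\theta^*\|_\Sigma^2\le\frac{CTd^2L}{\epsilon^2\tau}\le C\tau .
\]
Apply \eqref{eq:etc} for the bound in probability, and Lemma~\ref{lem:greedy} for the bound in expectation.
\end{proof}

\section{Technical details in Section~\ref{sec:lower}}\label{sec:pf-lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In case (i), set $w_t=s_t$ and $\kappa=1$. In case (ii), set $\kappa=\epsilon^2/d$. Choose $h^2=\frac14\sqrt{d/(\kappa T)}$, so that $h\le1/2$ by the condition on $T$.

Draw $v$ uniformly from $\{-h,h\}^d$, and let $\E$ include this draw. Let $P_v$ be the law of $(w_1,\dots,w_T)$ in model $v$, and let $v^i$ be $v$ with its $i$th sign flipped. Define
\[
W=\sum_{t=1}^T\E q_t^2,\qquad K_i=\E\,\KL(P_v\,\|\,P_{v^i}).
\]
In context $i$, the revenue at discount $q$ is $1+v_iq-(1+v_i)q^2$. Its maximizer corresponds to a price in $[5/6,3/2]$, so the loss is
\begin{equation}\label{eq:square}
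(1+v_i)\Big\{q-\frac{v_i}{2(1+v_i)}\Big\}^2\ \ge\ \frac{h^2}6+\frac{q^2}2-v_iq .
\end{equation}
Note that, given $w_{<t}$, the pair $(i_t,q_t)$ is independent of $v$, and $i_t$ is uniform.

\medskip\noindent\textbf{Step 1. Information costs discounts:} $\sum_iK_i\le4\kappa h^2W$.

Fix $v$, $i$ and $w_{<t}$, and put $a_i=\E(q_t^2\mid w_{<t},i_t=i)$. Let $M$ and $M'$ be the conditional laws of $w_t$ in models $v$ and $v^i$. The two models differ only when $i_t=i$, which has probability $1/d$. The Gaussian means then differ by $2h|q_t|$. In case (i), this gives $\KL(M\|M')=2h^2a_i/d$.

Consider case (ii). The total variation distance between unit-variance Gaussians is at most half the difference of their means. So the two conditional laws of $s_t$ are within total variation $h\sqrt{a_i}/d$. For each measurable $S$, privacy bounds the oscillation of $s\mapsto Q_t(S\mid s,w_{<t})$ by $(e^\epsilon-1)\inf_sQ_t(S\mid s,w_{<t})\le2\epsilon M'(S)$. Hence
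\[
|M(S)-M'(S)|\le\frac{2\epsilon h\sqrt{a_i}}d\,M'(S),
\qquad\text{and so}\qquad
\KL(M\|M')\le\int\Big(\frac{dM}{dM'}-1\Big)^2dM'\le\frac{4\epsilon^2h^2a_i}{d^2}.
\]

In both cases $\KL(M\|M')\le4\kappa h^2a_i/d$. Sum over $i$, using $\sum_ia_i/d=\E(q_t^2\mid w_{<t})$. The chain rule for KL divergence, averaged over $v$, gives the claim.

\medskip\noindent\textbf{Step 2. Correlation needs information:} $\E(v_{i_t}q_t)\le\E q_t^2/4+(h^2/d)\sum_iK_i$.

Let $v_{-i}$ denote the coordinates of $v$ other than the $i$th, and put $\hat v_i=\E(v_i\mid w_{<t},v_{-i})$. By the independence noted above,
\[
\E(v_{i_t}q_t)=\E(\hat v_{i_t}q_t)\le\frac14\E q_t^2+\frac1d\sum_i\E\hat v_i^2 .
\]
Fix $v_{-i}$, and let $f_\pm$ be the densities of $w_{<t}$ when $v_i=\pm h$. Bayes' rule gives $\hat v_i=h(f_+-f_-)/(f_++f_-)$. Therefore
\[
\E(\hat v_i^2\mid v_{-i})=h^2\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\le h^2\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2 .
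\]
The last integral is at most the KL divergence in either direction, and that divergence can only grow when $w_t,\dots,w_T$ are included. Thus $\E\hat v_i^2\le h^2K_i$.

\medskip\noindent\textbf{Step 3. Conclusion.} Sum \eqref{eq:square} over $t$, and apply Steps 2 and 1. Since $h^4=d/(16\kappa T)$,
\[
\max_v\E_vR_T\ \ge\ \E R_T\ \ge\ \frac{Th^2}6+\Big(\frac14-\frac{4\kappa Th^4}d\Big)W\ =\ \frac{Th^2}6\ =\ \frac1{24}\sqrt{\frac{dT}\kappa}.
\]

It remains to check the assumptions. We have $\Sigma_z=I/d$, we may take $B=3$, and \eqref{eq:square} gives $\mu=1/2$. Within distance $1/20$ of $\theta^*$, the unique optimal price $\alpha_i/(2\beta_i)$ lies in $(1/2,2)$, so (U) holds. Finally, the convex hull of the $2^d$ parameters has squared diameter $8dh^2$. In case (ii) this equals $2d^2/(\epsilon\sqrt T)$, which is at most $2$ when $T\ge d^4/\epsilon^2$.
\end{proof}

\section*{References}
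{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abe, N. and Long, P. M. (1999). Associative reinforcement learning using linear probabilistic concepts. \emph{ICML}.

Acharya, J., Canonne, C. L., Sun, Z. and Tyagi, H. (2023). Unified lower bounds for interactive high-dimensional estimation under information constraints. \emph{NeurIPS}. arXiv:2010.06562.

Barnes, L. P., Chen, W.-N. and \"Ozg\"ur, A. (2020). Fisher information under local differential privacy. arXiv:2005.10783.

Broder, J. and Rusmevichientong, P. (2012). Dynamic pricing under a general parametric choice model. \emph{Operations Research}, 60.

Chai, J., Duan, Y., Fan, J. and Wang, K. (2024). Localized exploration in contextual dynamic pricing achieves dimension-free regret. arXiv:2412.19252.

Duchi, J. C., Jordan, M. I. and Wainwright, M. J. (2018). Minimax optimal procedures for locally private estimation. \emph{Journal of the American Statistical Association}, 113.

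Foster, D. J. and Rakhlin, A. (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. \emph{ICML}.

Harvey, N. J. A., Liaw, C., Plan, Y. and Randhawa, S. (2019). Tight analyses for non-smooth stochastic gradient descent. \emph{COLT}.

Jiang, F. and Zhao, Z. (2026). On non-stationary dynamic pricing: Adaptivity and optimality. arXiv:2607.24115.

Keskin, N. B. and Zeevi, A. (2014). Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. \emph{Operations Research}, 62.

K\"unsch, H. R., Stefanski, L. A. and Carroll, R. J. (1989). Conditionally unbiased bounded-influence estimation in general regression models, with applications to generalized linear models. \emph{Journal of the American Statistical Association}, 84.

Liu, Z., Nguyen, T. D., Nguyen, T. H., Ene, A. and Nguyen, H. L. (2023). High probability convergence of stochastic gradient methods. arXiv:2302.14843.

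Rakhlin, A., Shamir, O. and Sridharan, K. (2012). Making gradient descent optimal for strongly convex stochastic optimization. \emph{ICML}.

Richard, H. (2026). Improved regret bounds in tabular RL under local differential privacy. arXiv:2611.03026.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12.

Walker, S. and Hjort, N. L. (2001). On Bayesian consistency. \emph{Journal of the Royal Statistical Society, Series B}, 63.

Xu, J. and Wang, Y.-X. (2024). Pricing with contextual elasticity and heteroscedastic valuation. \emph{ICML}. arXiv:2312.15999.

Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Annals of Statistics}, 34.

Zhao, Z., Jiang, F. and Yu, Y. (2024). Contextual dynamic pricing: Algorithms, optimality, and local differential privacy constraints. arXiv:2406.02424.

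Zhu, Y., Foster, D. J., Langford, J. and Mineiro, P. (2022). Contextual bandits with large action spaces: Made practical. \emph{ICML}. arXiv:2207.05836.
\par}

\end{document}
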